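# Cluster Consensus at a Size-independent Mean-square Rate on Matrix-weighted Switching Networks with Finitely Many Edge Null Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast clusters form on large undirected, signed, matrix-weighted networks. The networks switch with a dwell time, and the nonzero eigenvalues of their weights are bounded away from zero. Time is counted in rounds, which are windows of arbitrary length whose integral network has the limiting null space. The error is the mean-square distance per agent from the cluster state, for centered and uncorrelated initial states. First, if the weights have finitely many null spaces, each spanned by algebraic vectors, the error after $k$ rounds is $O(1/\log k)$. This bound is uniform in the number of agents, the topologies and the switching signal. Second, for arbitrary real weights and at most $M$ distinct networks per round, $2\le M<\infty$, a size-independent rate exists if and only if the weights have finitely many null spaces. In that case the worst-case rate is polynomial when these null spaces generate a distributive lattice, and is no faster than $1/\log k$ otherwise.

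## 1. Introduction

Consensus protocols are a basic tool of distributed control (Olfati-Saber and Murray, 2004). When agents carry vector states, semidefinite matrices on the edges describe which combinations of coordinates are compared. A connected network may then split into clusters, which are determined by the null space of its matrix-valued Laplacian (Trinh et al., 2018; Trinh and Ahn, 2025). Switching versions of the model are treated by Pan et al. (2020), Tran et al. (2020) and Niu et al. (2026).

Pan et al. (2021) identified the cluster state under switching as the projection of the initial state onto the common null space of the Laplacians. Their convergence theorem divides time into windows whose integral networks have this null space, and assumes that every window contracts by a common factor $q<1$. This leaves two questions. When does $q$ exist? Do the clusters of a large network appear within a time that does not grow with its size? An estimate of $q$ cannot settle the second question, since $1-q$ may be exponentially small in the number of agents.

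This paper answers both questions under a dwell time and a lower bound on the nonzero eigenvalues of the weights. We call the above windows rounds, and measure the error per agent in mean square. There are three results.

1. If the weights have finitely many null spaces, all algebraic, the error after $k$ rounds is $O(1/\log k)$. This covers every finite set of rational weights. No bound is placed on the number of agents, their degrees, the number of networks or the length of a round. An explicit $q$ is obtained as well.
2. For arbitrary real weights, $q$ exists at every fixed size whenever there are finitely many null spaces. If the number of networks per round is also bounded, convergence is uniform over all sizes. With infinitely many null spaces, the predicted limit can already fail for two agents.
3. With finitely many null spaces and boundedly many networks per round, the uniform rate is polynomial exactly when the null spaces generate a distributive lattice. Otherwise $1/\log k$ cannot be improved, even without switching.

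The closest earlier work lies in two areas. Unrestricted products of projections are studied by Bauschke (1995), Kirchheim et al. (2009) and Güntürk and Thao (2019). Their results depend on the dimension or on the angles between the subspaces, and in infinite dimension three projections can produce divergence (Kopecká and Müller, 2014). Meany (1969) bounded a single sweep of projections by a determinant. Lemma 1 below is an inequality of that kind for sequences with arbitrary repetitions.

For a fixed sparse matrix, the scarcity of small nonzero singular values is due to Lück (1994) for integer entries, and to Dodziuk et al. (2003) for algebraic entries. Their argument gives the first result for time-invariant networks of bounded degree. Jaikin-Zapirain (2019) treated complex coefficients over sofic groups, and the Appendix adapts his centralizer idea to arbitrary sparse matrices. The main new step here is the passage to switching with rounds of unlimited length.

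Notation is fixed in §2 and the problem is stated in §3. The theorems are proved in §4 and illustrated in §5. Open points are listed in §6, and two auxiliary lemmas are proved in §7.

## 2. Preliminaries

### 2.1 Notations

The singular values of a matrix $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. Its spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$. We write $X\succeq Y$ if $X-Y$ is positive semidefinite. The standard unit vectors are $e_i$, and logarithms are natural.

A subspace of $\mathbb R^d$ is *algebraic* if it has a basis whose entries are algebraic numbers. The *lattice* generated by a set of subspaces consists of all subspaces obtained from it by finitely many sums and intersections. It is *distributive* if $U\cap(V+W)=(U\cap V)+(U\cap W)$ for all its members.

### 2.2 Graph Theory

A matrix-weighted network $\mathcal G=(\mathcal V,\mathcal E,A)$ is a simple undirected graph on $\mathcal V=\{1,\dots,n\}$. Each edge carries a weight $A_{ij}=A_{ji}=s_{ij}|A_{ij}|$, where $s_{ij}=\pm1$ and $|A_{ij}|\in\mathbb R^{d\times d}$ is nonzero and positive semidefinite. Put $N=dn$. The matrix-valued Laplacian is

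$$
L=\sum_{\{i,j\}\in\mathcal E}(e_i-s_{ij}e_j)(e_i-s_{ij}e_j)^\top\otimes|A_{ij}|\in\mathbb R^{N\times N}.\tag{1}
$$

Thus $Lx=0$ if and only if $x_i-s_{ij}x_j\in\operatorname{null}(A_{ij})$ on every edge.

## 3. Problem Formulation

Agents with states $x_i\in\mathbb R^d$ interact over a switching network $\mathcal G(t)$ by

$$
\dot x_i=-\sum_{j:\{i,j\}\in\mathcal E(t)}|A_{ij}(t)|\,\big(x_i-s_{ij}(t)x_j\big),
\qquad\text{that is,}\qquad \dot x=-L(t)x.\tag{2}
$$

The system admits *cluster consensus* if $x(t)$ converges. Agents with equal limits form a cluster. The following two assumptions hold throughout.

**Assumption 1.** There are times $0=t_0<t_1<\cdots$ with $t_{l+1}-t_l\ge\alpha>0$ such that $\mathcal G(t)$ is constant on each $[t_l,t_{l+1})$. Its Laplacian there is denoted by $L^l$.

**Assumption 2.** On every edge, $|A_{ij}(t)|$ belongs to a given set $\mathcal W$ of nonzero positive semidefinite matrices whose nonzero eigenvalues are at least $a>0$.

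The set $\mathcal W$ may be infinite, and the signs may change with time. Define

$$
\mathcal K=\{\operatorname{null}(W):W\in\mathcal W\},\qquad \mathcal Z=\bigcap_{l\ge0}\operatorname{null}(L^l).
$$

Let $\Pi$ be the orthogonal projector onto $\mathcal Z$, and let $\Phi(t)$ be the transition matrix of (2) from time $0$. The predicted cluster state is $x^*=\Pi x(0)$. Every transition matrix is a contraction that fixes $\mathcal Z$ pointwise and leaves $\mathcal Z^\perp$ invariant.

**Definition 1 (Round).** A window $[t_{l'},t_{l''})$ is a *round* if the integral Laplacian $\int_{t_{l'}}^{t_{l''}}L(t)\,dt$ has null space $\mathcal Z$. Equivalently, $\bigcap_{l'\le l<l''}\operatorname{null}(L^l)=\mathcal Z$. We say that $k$ rounds are completed at time $t$ if $[0,t)$ begins with $k$ consecutive rounds.

These are the windows of Theorem 2 in Pan et al. (2021), without the hypothesis on $q$.

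**Definition 2 (Mean-square Error).** Let

$$
\varepsilon(t)=\frac1N\|\Phi(t)-\Pi\|_F^2 .
$$

Fix $\mathcal W$ and $\alpha$. For $1\le M\le\infty$, let $\bar\varepsilon_M(k)$ be the supremum of $\varepsilon(t)$ after $k$ completed rounds. The supremum is over all $n$ and all signals that use at most $M$ distinct networks in each of these rounds.

**Remark 1.** If $x(0)$ has mean in $\mathcal Z$ and covariance at most $I$, then

$$
\frac1N\sum_{i=1}^n\mathbb E\|x_i(t)-x_i^*\|^2\le\varepsilon(t),
$$

with equality for covariance $I$. When all signs are positive, identically distributed initial states satisfy the condition on the mean. Some averaging over initial states is necessary, since a long scalar path has arbitrarily slow modes.

## 4. Main Results

We begin with a single round. Suppose that $\mathcal K$ is finite, and fix a basis of $K^\perp$ for each $K\in\mathcal K$. An *edge vector* is a vector $b=(e_i\pm e_j)\otimes u$, where $i\ne j$ and $u$ belongs to one of these bases. Choose $\beta\ge1$ with $\|b\|\le\beta$ for all edge vectors, and put

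$$
\kappa=\frac{d\beta^2}{4a\alpha}.
$$

Each edge of a network has at most $d$ edge vectors, determined by its sign and its null space. By (1) and Assumption 2, the edge vectors of a network span the range of its Laplacian, and

$$
2\alpha L\succeq\kappa^{-1}\sum_b bb^\top.\tag{3}
$$

Consider a window, and relabel its Laplacians as $L^0,\dots,L^{s-1}$ and its dwell times as $\tau_0,\dots,\tau_{s-1}$. Let

$$
T_l=e^{-\tau_lL^l},\qquad \Psi_l=T_{l-1}\cdots T_0,\qquad \mathcal R_l=\sum_{i<l}\operatorname{range}(L^i),
$$

with $\Psi_0=I$ and $\mathcal R_0=\{0\}$. Let the columns of $B_l$ be edge vectors of the $l$-th network that extend a basis of $\mathcal R_l$ to a basis of $\mathcal R_{l+1}$. This block may be empty. The matrix $B=[B_0,\dots,B_{s-1}]$ has $r=\dim\mathcal R_s\le N$ independent columns.

Finally, let $G$ be the restriction of $I-\Psi_s^\top\Psi_s$ to $\mathcal R_s$. If the window is a round, then $\mathcal R_s=\mathcal Z^\perp$.

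**Lemma 1.** *Let $\mathcal K$ be finite. For every window, whatever its length and its number of switches,*

$$
\det G\ge\frac{\det(B^\top B)}{(\beta^2+\kappa)^r}.
$$

*Proof.* Put $H_l=B_l^\top B_l+\kappa I$ and $Y_l=B_lH_l^{-1}B_l^\top$, so that $0\preceq Y_l\preceq I$. From $e^{-z}\le(1+z)^{-1}$ for $z\geq 0$ and (3),

$$
T_l^2\preceq(I+2\alpha L^l)^{-1}\preceq(I+\kappa^{-1}B_lB_l^\top)^{-1}=I-Y_l .
$$

Telescoping gives

$$
I-\Psi_s^\top\Psi_s=\sum_l\Psi_l^\top(I-T_l^2)\Psi_l\succeq\sum_l\Psi_l^\top Y_l\Psi_l=\widehat BH^{-1}\widehat B^\top,\tag{4}
$$

where $H=\operatorname{diag}(H_l)$ and $\widehat B$ has blocks $\Psi_l^\top B_l$.

For $i<l$, the matrix $T_i$ changes any vector by an element of $\mathcal R_l$. Hence each column of $\Psi_l^\top B_l-B_l$ is a combination of columns of $B_0,\dots,B_{l-1}$. It follows that $\widehat B=BU$, where $U$ is triangular with unit diagonal. Taking determinants on $\mathcal R_s$ in (4),

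$$
\det G\ge\frac{\det(\widehat B^\top\widehat B)}{\det H}=\frac{\det(B^\top B)}{\det H}.
$$

The diagonal entries of $H$ are at most $\beta^2+\kappa$, so Hadamard's inequality completes the proof. ∎

The switches between first appearances of edge vectors affect only $U$, and therefore drop out of the determinant. The slowly contracting directions may differ from round to round. The next lemma combines rounds without comparing these directions.

**Lemma 2.** *Let $j\le\dim\mathcal Z^\perp$. Suppose that, in each of $k$ rounds completed at time $t$, the $j$ smallest eigenvalues of $G$ have mean at least $g$. Then $\sigma_j(\Phi(t)-\Pi)^2\le(1-g)^k$.*

*Proof.* Restrict all matrices to $\mathcal Z^\perp$. By the arithmetic–geometric mean inequality, the transition matrix $\Psi$ of each round satisfies $\prod_{i\le j}\sigma_i(\Psi)^2\le(1-g)^j$. The product of the $j$ largest singular values is submultiplicative, being the norm of the $j$-th exterior power. The evolution after the last round is a contraction. Thus $\sigma_j(\Phi(t)-\Pi)^{2j}\le(1-g)^{jk}$. ∎

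Suppose now that the members of $\mathcal K$ are algebraic. Their orthogonal complements are then algebraic too. We choose the bases so that their entries are algebraic integers in a real number field of degree $\nu$. We enlarge $\beta$ so that it also bounds the norm of the image of every edge vector under every embedding of this field in $\mathbb C$. Set

$$
h=2\nu\log\beta+\log\Big(1+\frac{d}{4a\alpha}\Big).\tag{5}
$$

This constant depends only on $\mathcal W$ and $\alpha$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal K$ be a finite set of algebraic subspaces. For every $n$ and every signal that has completed $k$ rounds at time $t$,*

$$
\sigma_j(\Phi(t)-\Pi)^2\le\big(1-e^{-hN/j}\big)^k,\qquad j=1,\dots,N.\tag{6}
$$

*Consequently, for $k\ge2$,*

$$
\bar\varepsilon_\infty(k)\le\frac{2h}{\log k}+e^{-\sqrt k}.\tag{7}
$$

*If the signal completes infinitely many rounds, then (2) admits cluster consensus with limit $\Pi x(0)$.*

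*Proof.* In any round, $\det(B^\top B)$ is a nonzero algebraic integer. Let $\tau$ be an embedding of the number field in $\mathbb C$. The Cauchy–Binet formula and Hadamard's inequality give

$$
|\tau(\det B^\top B)|\le\sum_{\mu}|\tau(\mu)|^2=\det\big(\tau(B)^*\tau(B)\big)\le\beta^{2r},
$$

where $\mu$ runs over the $r\times r$ minors of $B$. The product over all $\nu$ embeddings is a nonzero integer. Hence $\det(B^\top B)\ge\beta^{-2r(\nu-1)}$, and Lemma 1 gives

$$
\det G\ge e^{-hr}\ge e^{-hN}.
$$

All eigenvalues of $G$ are at most one. Therefore its $j$ smallest eigenvalues have product at least $e^{-hN}$, and mean at least $e^{-hN/j}$. Lemma 2 proves (6) for $j\le\dim\mathcal Z^\perp$. The remaining singular values are zero.

The indices $j<2hN/\log k$ contribute at most $2h/\log k$ to $\varepsilon(t)$. For every other index, $e^{-hN/j}\ge k^{-1/2}$, so the right side of (6) is at most $e^{-\sqrt k}$. This proves (7). The last assertion is the case $j=1$ of (6). ∎

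**Remark 2.** Under the hypotheses of Theorem 1, the contraction factor assumed by Pan et al. (2021) always exists, and one may take $q=1-e^{-hN}$. Inequality (6) also shows that only a few modes can be this slow.

**Remark 3.** A large network need not wait for its last edge to become active. Suppose that the null space of each of $k$ consecutive windows exceeds $\mathcal Z$ by at most $\theta N$ dimensions. For $j\ge2\theta N$, at least half of the $j$ smallest eigenvalues of $I-\Psi_s^\top\Psi_s$ on $\mathcal Z^\perp$ are eigenvalues of $G$. The mean of all $j$ is therefore at least $\frac12e^{-2hN/j}$. The proof of Theorem 1 then gives

$$
\varepsilon(t)\le2\theta+\frac{4h}{\log k}+e^{-\sqrt k/2}.
$$

We turn to arbitrary real weights, for which the arithmetic bound on $\det(B^\top B)$ is unavailable. It is replaced by a count of small eigenvalues.

**Lemma 3.** *Let $\mathcal K$ be finite. For every $\delta\in(0,1]$ there is $\eta(\delta)>0$, independent of $n$, with the following property. If the columns of $C$ are independent edge vectors, then $C^\top C$ has at most $\delta N$ eigenvalues below $\eta(\delta)$. If $\mathcal K$ generates a distributive lattice, the bases can be chosen so that $\eta(\delta)=c\delta^2$ for some $c>0$.*

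*Proof.* The matrix $C$ has at most $N$ columns, each with at most $2d$ nonzero entries from a fixed finite set. At most $\delta N/2$ rows have more than $4d/\delta$ nonzero entries. Replace these rows by zero to obtain $C'$. Then $C^\top C\succeq C'^\top C'$, and $C'$ has nullity at most $\delta N/2$. Lemma 5 in the Appendix, applied to $C'$ with $\delta/2$, gives the first claim.

Finitely many subspaces that generate a distributive lattice are spanned by subsets of a single basis (Polishchuk and Positselski, 2005, Chapter 1, Proposition 7.1). Their orthogonal complements are spanned by subsets of the dual basis. Use these subsets to define the edge vectors, and let $Q$ be the matrix of the dual basis.

Then $C=(I_n\otimes Q)C_0$, where $C_0C_0^\top$ is, up to a permutation, a direct sum of $d$ scalar signed Laplacians. Also $C^\top C\succeq\sigma_d(Q)^2C_0^\top C_0$. Lemma 6 with $m=\lceil1/\delta\rceil$ gives the second claim with $c=\sigma_d(Q)^2/4$. ∎

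**Lemma 4.** *Let $\mathcal K$ and $M$ be finite, and let $\delta\in(0,1]$. Put*

$$
\gamma=\min\Big\{1,\frac{\delta\,\eta(\delta)}{\beta^2+\kappa}\Big\},\qquad g=\Big(\frac{\gamma}{9M}\Big)^M .
$$

*Then $\bar\varepsilon_M(k)\le4M\delta+e^{-kg/2}$.*

*Proof.* Consider one round, in the notation of Lemma 1. A block $B_l$ can be nonempty only when a network appears for the first time in the round. Let $l_1<\dots<l_m$ be the indices of the nonempty blocks, so that $m\le M$. Put

$$
C_j=[B_{l_1},\dots,B_{l_j}],\qquad F_j=\operatorname{diag}(H_{l_1},\dots,H_{l_j}),\qquad S_j=\sum_{i\le j}Y_{l_i}=C_jF_j^{-1}C_j^\top .
$$

Let $P_j$ be the orthogonal projector onto the range of $C_j$, and let $P_0=0$.

Since $\operatorname{tr}F_j\le(\beta^2+\kappa)N$, at most $\delta N$ eigenvalues of $F_j$ exceed $(\beta^2+\kappa)/\delta$. Together with Lemma 3, this shows that $z^\top C_j^\top C_jz\ge\gamma z^\top F_jz$ on a subspace of codimension at most $2\delta N$. Hence $S_j$ has at most $2\delta N$ eigenvalues in $(0,\gamma)$.

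Take $x\in\mathcal Z^\perp$ orthogonal to the corresponding eigenvectors for all $j$. This imposes at most $2M\delta N$ linear conditions. Put $D=x^\top Gx$. By (4), $\|Y_{l_i}^{1/2}\Psi_{l_i}x\|\le\sqrt D$. The contraction $\Psi_{l_i}$ fixes $(I-P_{i-1})x$, so

$$
\|\Psi_{l_i}x-x\|\le2\|P_{i-1}x\| .
$$

Since $Y_{l_i}\preceq I$ and $\|P_ix\|$ is nondecreasing in $i$,

$$
\gamma\|P_jx\|^2\le x^\top S_jx=\sum_{i\le j}\|Y_{l_i}^{1/2}x\|^2\le M\big(\sqrt D+2\|P_{j-1}x\|\big)^2 .
$$

By induction, $\|P_jx\|^2\le(9M/\gamma)^jD$. As $P_mx=x$, we obtain $D\ge g\|x\|^2$.

Thus $G$ has at most $2M\delta N$ eigenvalues below $g$. For $j\ge4M\delta N$, its $j$ smallest eigenvalues have mean at least $g/2$. Apply Lemma 2 to these indices, and bound the earlier singular values by one. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with arbitrary real weights, and let $2\le M<\infty$. The following statements are equivalent.*

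1. *The set $\mathcal K$ is finite.*
2. *For every $n$ there is $q<1$ such that $\|\Phi(t)-\Pi\|^2\le q^k$ after $k$ rounds of any signal.*
3. *For $n=2$, every signal that completes infinitely many rounds gives $x(t)\to\Pi x(0)$ for all $x(0)$.*
4. *The convergence is uniform over all network sizes: $\bar\varepsilon_M(k)\to0$ as $k\to\infty$.*

*Proof.* (Sufficiency of 1.) For fixed $n$, only finitely many matrices $B$ can occur in Lemma 1. Hence $\det G$, and with it the smallest eigenvalue of $G$, has a positive lower bound. Lemma 2 gives statement 2, which implies statement 3. Lemma 4 gives $\limsup_k\bar\varepsilon_M(k)\le4M\delta$ for every $\delta$, which is statement 4.

(Necessity of 1.) Let $\mathcal K$ be infinite. We show that statements 3 and 4 fail.

Choose a subspace $K_0$ of largest dimension that lies in infinitely many members of $\mathcal K$. By compactness, there are distinct members $K_i=\operatorname{null}(W_i)\supseteq K_0$, $i\ge1$, of equal dimension that converge to a subspace $K_\infty$. Their dimension exceeds that of $K_0$. Choose a unit vector $v\in K_\infty$ orthogonal to $K_0$. After passing to a subsequence, $\sum_i\operatorname{dist}(v,K_i)\le1/2$.

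Join two agents by $W_1,W_2,\dots$ in turn, each for time $\alpha$. By the choice of $K_0$, every tail of $(K_i)$ has intersection $K_0$, and finitely many terms suffice to reach it. So there are infinitely many rounds, and $\mathcal Z=\{x:x_1-x_2\in K_0\}$.

The initial state $(v,-v)$ is orthogonal to $\mathcal Z$. Its trajectory is $(w,-w)$, where $\dot w=-2W_iw$. Each $e^{-2\tau W_i}$ is a contraction that moves $v$ by at most $\operatorname{dist}(v,K_i)$. Thus $\|w(t)-v\|\le1/2$ for all $t$, and statement 3 fails.

Next, alternate only $W_i$ and $W_{i+1}$. Take a unit vector $v\in K_i$ orthogonal to $K_i\cap K_{i+1}$. Then $(v,-v)$ is orthogonal to the common null space of this signal, and after $k$ rounds $\|w-v\|\le k\operatorname{dist}(v,K_{i+1})$. This tends to zero as $i\to\infty$. Hence $\bar\varepsilon_M(k)\ge1/(2d)$ for every $k$, and statement 4 fails. ∎

It remains to decide when the logarithm in Theorem 1 is needed.

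**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal K$ be finite.*

1. *If $\mathcal K$ generates a distributive lattice, then $\bar\varepsilon_M(k)=O(k^{-1/(4M)})$ for every finite $M$.*
2. *Otherwise there is $c>0$ such that $\bar\varepsilon_1(k)\ge c/\log k$ for all $k\ge2$. This bound is realized by connected time-invariant networks with positive signs.*

*In the second case, if the members of $\mathcal K$ are algebraic, then $\bar\varepsilon_M(k)=\Theta(1/\log k)$ for every $1\le M\le\infty$.*

*Proof.* In the distributive case, Lemma 3 gives $g\ge c'\delta^{3M}$ in Lemma 4, with $c'>0$ independent of $\delta$. Taking $\delta=k^{-1/(4M)}$ proves the first statement.

A lattice of subspaces is modular, and a modular lattice that is not distributive contains a diamond (Birkhoff, 1967). Hence, in the second case, the lattice has three distinct members $K_1,K_2,K_3$ whose pairwise intersections all equal one subspace $O$ and whose pairwise sums all coincide.

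Every member $K$ of the lattice is realized by a *link*. This is a fixed two-terminal network with positive signs whose null vectors have terminal differences ranging over exactly $K$. Indeed, a path of two edges of weight $W$ realizes $\operatorname{null}(W)$. Series connection realizes sums, and parallel connection realizes intersections.

We build a network from links, using the same letter for a node and its state. Start with two nodes and the constraint $p_0-o\in K_1$. For $i=0,\dots,m-1$, add nodes $y_i,z_i,p_{i+1}$ and six links imposing

$$
\begin{aligned}
y_i-o&\in K_3,& y_i-p_i&\in K_2,\\
z_i-y_i&\in K_1,& z_i-p_i&\in K_3,\\
p_{i+1}-z_i&\in K_2,& p_{i+1}-p_i&\in K_1.
\end{aligned}\tag{8}
$$

Suppose $o=0$ and $p_i=u\in K_1$. Since $K_1\subseteq K_2+K_3$, there is $u'\in K_2$ with $u+u'\in K_3$. Then

$$
y_i=u+u',\qquad z_i=2u+u',\qquad p_{i+1}=2u
$$

solves (8). Each line of (8) determines its new node modulo $O$. Consequently every solution satisfies $p_m-o\equiv2^m(p_0-o)$ modulo $O$.

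Add one last link, imposing $p_0-o\in K_2$. Every null vector of the resulting Laplacian $L$ has $p_0-o\in O$, and hence $p_m-o\in O$.

Fix $u\in K_1$ with $\operatorname{dist}(u,O)=1$. Let $x$ be the solution above with $o=0$ and $p_0=u$. Extend it to a null vector inside every link but the last, and by zero inside the last. Then $x^\top Lx$ is a constant independent of $m$, whereas $\operatorname{dist}(x,\operatorname{null}L)\ge2^m/\sqrt2$. So $L$ has an eigenvalue $\lambda\in(0,c_14^{-m}]$, while $N\le c_2m$.

Keep this network fixed. Every interval of length $\alpha$ is a round, and $\varepsilon(\alpha k)\ge e^{-2\alpha k\lambda}/N$. Taking $m=\lceil\log_4k\rceil$ proves the second statement. The final assertion follows from Theorem 1. ∎

A size-independent rate also shows that the cluster values are determined locally, on average over the agents. For related local approximations of the rank of an adjacency matrix, see Mészáros (2020).

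**Corollary 1.** *Let $\mathcal K$ be finite. Consider a time-invariant network satisfying Assumption 2, with degrees at most $\Delta$ and weights of norm at most $\omega$. Let $x(0)$ be as in Remark 1. For an integer $\rho\ge1$, let $x_i^\rho$ be the limit of agent $i$ when only the edges between nodes within distance $\rho$ of $i$ are kept. Then*

$$
\frac1N\sum_i\mathbb E\|x_i^\rho-x_i^*\|^2\le\bar\varepsilon_1\Big(\Big\lfloor\frac{\rho}{4\alpha\omega\Delta}\Big\rfloor\Big).
$$

*The right side is independent of $n$ and tends to zero as $\rho\to\infty$.*

*Proof.* Let $L^{(i)}\in\mathbb R^{N\times N}$ be the Laplacian of the kept edges, and let $\Pi^{(i)}$ project onto its null space. Since $\Pi^{(i)}-\Pi$ is an orthogonal projector that annihilates $\mathcal Z$, the $i$-th expectation is at most the trace of its $i$-th diagonal block.

Put $c=1/(2\omega\Delta)$, so that $cL\preceq I$. Then $\Pi^{(i)}\preceq(I-cL^{(i)})^\rho$. The $i$-th diagonal block of this power involves only nodes within distance $\rho/2$ of $i$. It therefore equals that of $(I-cL)^\rho\preceq e^{-c\rho L}$. Summing over $i$ gives at most

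$$
\operatorname{tr}(e^{-c\rho L}-\Pi)=N\varepsilon(c\rho/2).
$$

This proves the inequality, and Theorem 2 gives the limit. ∎

## 5. Examples

Both examples are exact calculations. Let $d=2$, $\alpha=1$ and

$$
W_1=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad W_2=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad W_3=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
$$

Their null spaces $K_1,K_2,K_3$ are the horizontal, vertical and diagonal lines. Here $a=1$, $\nu=1$ and $\beta=2$, so (5) gives $h=\log6$. For every signed switching network with these weights, after $k\ge2$ rounds,

$$
\|\Phi(t)-\Pi\|^2\le(1-36^{-n})^k,\qquad \varepsilon(t)\le\frac{\log36}{\log k}+e^{-\sqrt k}.
$$

The three lines form a diamond. Construction (8) therefore shows that both the exponential dependence on $n$ in the first bound and the order $1/\log k$ in the second are necessary.

Now add a fourth weight $(\xi,-1)^\top(\xi,-1)$, whose null space $K_\xi$ is the line of slope $\xi>0$. We claim that, for any sequence $\varphi(k)\to0$, some $\xi$ gives $\bar\varepsilon_1(k)>\varphi(k)$ for infinitely many $k$. Thus algebraicity cannot be dropped from Theorem 1, and no common rate can be stated in Theorem 2.

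Fix positive integers $r,s$. Start from $p_0=o$ and a link imposing $p_1-o\in K_1$. Repeat (8) for $i\ge1$ with $p_{i-1}$ in place of $o$. The null vectors then satisfy $p_i=o+(iu,0)$ for a free scalar $u$. Add two nodes with

$$
y-o\in K_\xi,\quad y-p_s\in K_2,\quad y'-o\in K_3,\quad y'-p_r\in K_2,\quad y-y'\in K_1 .
$$

These constraints determine $y$ and $y'$ and impose $(s\xi-r)u=0$. The nullity is therefore larger at $\xi=r/s$ than elsewhere, so a positive eigenvalue tends to zero as $\xi\to r/s$.

Given $k_0$, choose $k\ge k_0$ with $\varphi(k)<1/(2N)$. Then $\bar\varepsilon_1(k)>\varphi(k)$ for all $\xi$ in a punctured neighborhood of $r/s$. For each $k_0$, the union of these neighborhoods is open and dense in $(0,\infty)$. Baire's theorem proves the claim.

## 6. Conclusion

Under a dwell time and a lower bound on the nonzero eigenvalues of the weights, the edge null spaces decide whether clusters form at a size-independent mean-square rate. Finitely many algebraic null spaces give the rate $O(1/\log k)$ for every switching signal, and this order is optimal when their lattice is not distributive. For arbitrary real weights and at most $M$ networks per round, $2\le M<\infty$, finiteness is necessary and sufficient for a uniform rate.

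Two points are not settled here. One is whether $\bar\varepsilon_\infty(k)\to0$ for every finite set of null spaces that are not algebraic. The other is the best exponent in the distributive case.

## 7. Appendix

The first lemma is the counterpart, for arbitrary sparse matrices, of the approximation theorem of Jaikin-Zapirain (2019). Step 1 is Lück's argument, and the use of intertwining matrices in Step 2 follows Jaikin-Zapirain. We give a full proof because no group acts on our networks.

A matrix has *type* $(S,\Delta)$ if its nonzero entries lie in $S$ and each row and column has at most $\Delta$ of them. For finite $S$, its norm is at most $\Delta\max_{s\in S}|s|$. Let $m_\eta(A)$ be the largest dimension of a subspace on which $\|Ax\|\le\eta\|x\|$. Then $m_\eta(A)-m_0(A)$ counts the singular values in $(0,\eta]$.

We use four facts about the Mahler measure of a polynomial in several variables (Bombieri and Gubler, 2006, §1.6):

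- It is multiplicative.
- It is at least one for a nonzero integer polynomial.
- It is at most the sum of the absolute values of the coefficients.
- Only finitely many integer polynomials in given variables have bounded degree and bounded measure.

**Lemma 5.** *For every finite $S\subset\mathbb C$, every $\Delta$ and every $\delta>0$, there is $\eta>0$ such that each matrix of type $(S,\Delta)$ with at most $N$ columns has at most $\delta N$ singular values in $(0,\eta]$.*

*Proof.* Call a subfield of $\mathbb C$ *good* if the assertion holds for all its finite subsets. Every finite set lies in a finite extension of a finitely generated, purely transcendental extension of $\mathbb Q$. We prove that all such fields are good.

*Step 1: the rationals.* After scaling, $A$ has integer entries and $\|A\|\le c$ for a fixed $c\ge1$. The product of the nonzero eigenvalues of $A^\top A$ is a positive integer. So, for $\eta<1$, at most $N\log c/\log(1/\eta)$ singular values lie in $(0,\eta]$.

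*Step 2: a pencil at a transcendental point.* Suppose that $\mathbb F=\mathbb Q(y)$ is good, where $y$ is a finite, possibly empty, tuple of algebraically independent numbers. Let $\zeta$ be transcendental over $\mathbb F$. Consider $N\times N$ matrices $B,E$ of a fixed type over $\mathbb Z[y]$, with $E$ invertible. We claim that

$$
m_\eta(B-\zeta E)\le\delta N\tag{9}
$$

for some $\eta>0$ depending only on the type, $\zeta$ and $\delta$.

Put $\epsilon=\delta^2/2$ and $T=E^{-1}B$. The nonzero polynomial $f=\det(B-zE)\in\mathbb Z[y,z]$ has degree at most $cN$, and the absolute values of its coefficients sum to at most $c^N$. Here $c\ge1$ depends only on the type.

Suppose that an eigenvalue of $T$ has algebraic multiplicity $\mu>\epsilon N$. Scale its minimal polynomial over $\mathbb F$ to a primitive polynomial $g\in\mathbb Z[y][z]$. By Gauss's lemma, $g^\mu$ divides $f$ in $\mathbb Z[y,z]$. Hence $g$ has degree at most $c/\epsilon$ and Mahler measure at most $c^{1/\epsilon}$.

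Take the product of all nonzero integer polynomials obeying these two bounds, and raise it to the power $\lceil1/\epsilon\rceil$. Call the result $p(z)=\sum_{i=0}^sp_iz^i\in\mathbb F[z]$. It does not depend on $B$, $E$ or $N$, and $p(\zeta)\ne0$.

The restriction of $T$ to the range of $p(T)$ has at most $\epsilon N$ Jordan blocks at each eigenvalue. This is clear for multiplicity at most $\epsilon N$. At any other eigenvalue, only blocks of size greater than $1/\epsilon$ survive.

On tuples of $N\times N$ matrices, with the Frobenius norm, define

$$
\begin{aligned}
\mathcal X(Z_0,\dots,Z_s)&=\big(BZ_0E^\top-EZ_0B^\top,\ (EZ_{i+1}-BZ_i)_{0\le i<s}\big),\\
\mathcal P(Z_0,\dots,Z_s)&=\sum_ip_iZ_i .
\end{aligned}
$$

On the null space of $\mathcal X$ we have $TZ_0=Z_0T^\top$ and $Z_i=T^iZ_0$. There $\mathcal P$ takes the value $p(T)Z_0$, which intertwines $T^\top$ with the restriction of $T$ to the range of $p(T)$.

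The intertwiners between two Jordan blocks vanish if the eigenvalues differ. Otherwise they form a space whose dimension is the smaller block size. These values of $\mathcal P$ therefore span at most $\epsilon N^2$ dimensions. So $\mathcal U=\operatorname{null}\mathcal X\cap\operatorname{null}\mathcal P$ satisfies

$$
\dim\mathcal U\ge m_0(\mathcal X)-\epsilon N^2 .
$$

Let $V$ have $m=m_\eta(B-\zeta E)$ orthonormal columns with $\|(B-\zeta E)V\|\le\eta$. The tuples

$$
v=(Z,\zeta Z,\dots,\zeta^sZ),\qquad Z=VYV^\top,\quad Y\in\mathbb C^{m\times m},
$$

form a space of dimension $m^2$. It meets $\mathcal U$ only in zero, because $\mathcal Pv=p(\zeta)Z$. Moreover,

$$
BZE^\top-EZB^\top=(B-\zeta E)ZE^\top-EZ(B-\zeta E)^\top,
$$

and the other components of $\mathcal Xv$ are $-\zeta^i(B-\zeta E)Z$. Thus, for $u\in\mathcal U$,

$$
\|\mathcal X(u+v)\|\le c_1\eta\|Z\|_F=\frac{c_1\eta}{|p(\zeta)|}\|\mathcal P(u+v)\|\le c_2\eta\|u+v\|,
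$$

where $c_1,c_2$ depend only on the type, $\zeta$ and $p$. It follows that

$$
m_{c_2\eta}(\mathcal X)-m_0(\mathcal X)\ge m^2-\epsilon N^2 .
$$

The matrix of $\mathcal X$ has $(s+1)N^2$ columns and a fixed type over $\mathbb F$. Since $\mathbb F$ is good, the left side is at most $\epsilon N^2$ for small $\eta$. Hence $m^2\le\delta^2N^2$, which is (9).

*Step 3: a transcendental extension.* Let $\mathbb F$ be as in Step 2, let $\xi$ be transcendental over $\mathbb F$, and let $A$ have a fixed type over $\mathbb F(\xi)$. After scaling, its entries lie in $\mathbb Z[y,\xi]$. Passing to a nonsingular square submatrix of maximal size preserves the rank and cannot increase any singular value. So we may assume that $A$ is square and nonsingular.

Write $A=\sum_{i=0}^DA_i\xi^i$, with $D\ge1$ fixed. The map

$$
(x_0,\dots,x_{D-1})\mapsto\Big(\sum_{i<D}A_ix_i+\xi A_Dx_{D-1},\ (x_{i+1}-\xi x_i)_{i<D-1}\Big)
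$$

is a nonsingular matrix $A'-\xi B$ of size $N'\le DN$, where $A'$ and $B$ have a fixed type over $\mathbb Z[y]$. Substituting $x_i=\xi^ix$ shows that $m_\eta(A)\le m_\eta(A'-\xi B)$.

The nonzero polynomial $\det(A'-zB)$ has degree at most $N'$ in $z$. Hence $A'-jB$ has nullity at most $\delta N'$ for some integer $1\le j\le\lceil1/\delta\rceil$. Pair the rows and columns outside a maximal nonsingular submatrix of $A'-jB$. Let $Q$ have ones in these positions and zeros elsewhere.

Then $\operatorname{rank}Q\le\delta N'$. The matrix $E=A'-jB+Q$ is invertible, since its Schur complement is a permutation matrix. With $\zeta=1/(\xi-j)$,

$$
A'-\xi B=-\zeta^{-1}(B-\zeta E)-Q .
$$

Only finitely many values of $j$ occur. By (9), $m_\eta(A)\le2\delta N'\le2\delta DN$ for small $\eta$. As $\delta$ is arbitrary, $\mathbb F(\xi)$ is good.

*Step 4: a finite extension.* Let $\mathbb F$ be good and let $\theta$ be algebraic over it. Write each entry of $A$ as a polynomial in $\theta$ over $\mathbb F$. Replace $\theta$ by the companion matrix of its minimal polynomial. This gives a matrix $\widehat A$ of a fixed type over $\mathbb F$, larger than $A$ by a fixed factor.

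A fixed complex matrix $V$ diagonalizes the companion matrix. Up to permutations, $(I\otimes V^{-1})\widehat A(I\otimes V)$ is block diagonal, with $A$ as one block. Thus $A$ has no more singular values in $(0,\eta]$ than $\widehat A$ has in $(0,\|V\|\|V^{-1}\|\eta]$. So $\mathbb F(\theta)$ is good. ∎

**Lemma 6.** *Let $L=\sum(e_i\pm e_j)(e_i\pm e_j)^\top$ be the Laplacian of a signed multigraph on $n$ nodes. For every integer $m\ge1$, it has at most $n/m$ eigenvalues in $(0,m^{-2})$.*

*Proof.* It suffices to treat a connected graph.

Suppose $n>m$, and root a spanning tree. Repeatedly mark a lowest node whose remaining subtree has more than $m$ nodes, and remove that subtree. At most $n/m$ nodes are marked. Deleting them splits the tree into pieces of at most $m$ nodes, each adjacent to a marked node.

If $x$ vanishes on the marked nodes, the Cauchy–Schwarz inequality along a path bounds $x_i^2$ by $m$ times the energy of the tree edges incident to the piece of $i$. Summing gives

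$$
\|x\|^2\le m^2x^\top Lx,\tag{10}
$$

so at most $n/m$ eigenvalues are below $m^{-2}$.

Suppose $n\le m$. Inequality (10) holds for vectors that vanish at one fixed node. If $L$ is singular, its only eigenvalue below $m^{-2}$ is therefore zero. Otherwise the graph has a negative cycle. Every node then lies on a negative closed walk of length at most $2m$ that uses each edge at most twice. Along this walk, $4x_i^2\le4m\,x^\top Lx$, so (10) holds for all $x$. ∎
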